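# A cube-root law for the worst-case dependence structures that vine copulas can model

Claude

*Autonomous unpublished manuscript*

## Abstract

When only the marginal distributions of the $d$ inputs of a reliability model are known, a conservative output quantile can be sought by optimizing over parametric vine copulas. This article determines by how much such a search can miss the true worst case, for models that are monotone in every input. If the pair-copulas come from any list of polynomial size, there is a model for which every vine underestimates the worst-case failure probability by a factor $d^{1/3}$, up to logarithms. A suitable list achieves this factor for all models. With $K$ dependent pairs the optimal factor is of exact order $d/\sqrt{K\log d}$ until $K$ approaches $d^{4/3}$, after which further pairs are of almost no use. Real-valued parameters do not remove the obstruction: up to logarithms, vines over the usual families lose at least $d^{1/4}$, and Gaussian copulas at least $d^{1/2}$. Latent variables do remove it. With $O(d)$ latent factors, a list of polynomial size reaches the worst case of every monotone model to any prescribed relative accuracy.

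## 1 Introduction

A safety study usually propagates random inputs through a numerical model and compares a quantile of the output with an admissible limit. The inputs are often measured one at a time, so that their joint law is unknown. A conservative study must then consider every law with the given margins. Sharp bounds are available for sums [4, 19], and Côté and Wang [6] have recently studied the largest probability that a copula can give to a general event. For a general model, however, the optimization is out of reach and is replaced by a search within a tractable class.

In structural reliability the standard class is that of Gaussian copulas, through the Nataf transformation [13]. Benoumechiara, Michel, Saint-Pierre and Bousquet [3] proposed the richer class of regular vines [2, 11]. They optimize the pair-copula families and parameters on a grid, and add dependent pairs greedily under the hypothesis that few pairs matter. Their consistency theorem concerns the minimum within the class. The distance from this minimum to the true worst case, which is what a safety claim depends on, is left open.

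Earlier work bears on this question without settling it. Agrawal, Ding, Saberi and Ye [1] bound the ratio between the worst case and independence for expected costs, which they call the price of correlations. Nagler and Czado [17] asked how far off a simplified vine can be. Mroz, Fuchs and Trutschnig [15] proved that simplified copulas are dense in the uniform metric, and nowhere dense in stronger ones (see the review [16]). Their density result uses pair-copulas of unbounded complexity. Their error bounds concern the approximation of a prescribed copula, whereas a reliability engineer may use any member of the class that makes the system fail. We know of no earlier bound on the loss of a vine that has been optimized for the model at hand.

This article gives such bounds for monotone models, and determines the best possible exponent when the pair-copulas come from a finite list. The lower bound holds for all vine structures and all search procedures. It does not come from a shortage of parameters, since a factor copula with the same order of pair-copulas has no such loss. Its source is that every vine contains small sub-vines, which are too simple.

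Several tools are borrowed. The counting argument is in the tradition of Shannon [20], and its restriction to a subset of the variables recalls Nechiporuk's method [18]. The constructions combine common shocks [14] with the idea, due to Bloom [5], of shortening a description by tolerating false positives. Finite planes are the classical source of gaps between fractional and integral packings [10]. The stability lemma uses a Lusin–Lipschitz estimate in the spirit of [7].

Section 2 defines the loss and states the main theorem. Section 3 treats the usual parametric families. Section 4 describes the copulas that attain the bounds, and Section 5 draws consequences for practice. Limitations are discussed in Section 6. Proofs are in Appendix A, and the required properties of vines in Appendix B.

## 2 Minimization of the output quantile over a class of copulas

### 2.1 A general framework

Fix $d\ge3$ and $\alpha\in(0,1)$, and write $[d]=\{1,\dots,d\}$. Logarithms are natural. A copula is identified with a probability measure on $(0,1)^d$, and $\Pi$ is the independence copula.

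Let $\eta$ be a Borel function, nondecreasing in each argument, and let $F_1,\dots,F_d$ be the margins. For $U\sim C$, let $G_C$ be the distribution function of $\eta(F_1^{-1}(U_1),\dots,F_d^{-1}(U_d))$. In terms of $U$, the event that the output is at most $y$ is a *lower set* $A$: if $u\in A$ and $v\le u$, then $v\in A$. Let $\mathcal A_\alpha$ be the collection of Borel lower sets to which some copula gives probability at least $\alpha$.

**Definition 1.** The *safety factor* of a class $\mathcal C$ of copulas is
$$
\rho_\alpha(\mathcal C)=\sup_{A\in\mathcal A_\alpha}\ \frac{\alpha}{\sup_{C\in\mathcal C}C(A)} .
$$

This is the correction of the risk level that makes a search over $\mathcal C$ conservative. If $L>\rho_\alpha(\mathcal C)$, then for all monotone models and all margins
$$
\inf_{C\in\mathcal C}G_C^{-1}(\alpha/L)\ \le\ \inf_{\text{all }C}G_C^{-1}(\alpha).
$$
If $1\le L<\rho_\alpha(\mathcal C)$, this inequality fails for some model of the form $\eta=1-\mathbf 1_A$.

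The set $\{u_1\le\alpha\}$ shows that $\rho_\alpha\ge1$ always. The comonotone copula alone has $\rho_\alpha=d$. Indeed, if it gives probability $y$ to $A$, then $A\subset\{\min_ju_j\le y\}$, so $\alpha\le dy$, with equality for $A=\{\min_j u_j\le\alpha/d\}$.

### 2.2 Vines built on a dictionary

A *dictionary* $\mathcal B$ is a set of bivariate copulas with densities, closed under transposition. A finite set of families, each with a grid of parameters, is an example. Let $\mathcal V_K(\mathcal B)$ be the class of simplified regular vine copulas, with any structure, that have at most $K$ pair-copulas different from $\Pi$, all taken from $\mathcal B$. We write $\mathcal V(\mathcal B)$ when $K=d(d-1)/2$.

For a pair $(Z,X)$ with copula $C$, let $h(\cdot\mid z)$ and $h^*(\cdot\mid x)$ be the conditional distribution functions of $X$ and of $Z$. The *gate* of $C$ is the map
$$
T_C(z,v)=\big(x,\ h^*(z\mid x)\big),\qquad x=h^{-1}(v\mid z).
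$$
A vine is simulated by passing independent uniform variables through one gate per edge (Appendix B).

### 2.3 The cube-root law

**Theorem 1.** *Let $b\ge50\log d$ and $d-1\le K\le d(d-1)/2$.*

*(a) Every dictionary with $\log|\mathcal B|\le b$ satisfies*
$$
\rho_\alpha(\mathcal V_K(\mathcal B))\ \ge\ \frac1{70}\max\left\{\frac d{\sqrt{Kb}},\ \Big(\frac d{b\log d}\Big)^{1/3}\right\}.
$$

*(b) There is a dictionary with $\log|\mathcal B|\le b$, depending only on $d,\alpha,b,K$, such that*
$$
\rho_\alpha(\mathcal V_K(\mathcal B))\ \le\ c\,\max\left\{1,\ \frac d{\sqrt{Kb}},\ \Big(\frac db\Big)^{1/3}\right\},
$$
*where $c$ is an absolute constant. Truncated C-vines with a fixed structure suffice.*

*(Proof in Appendices A.1 and A.2.)*

The two bounds have the same order when $K\le d^{4/3}b^{-1/3}$. For larger $K$ they differ by a factor of order at most $(\log d)^{1/3}$.

The following informal count explains the exponent. To lose only a factor $L$, a copula must reproduce about $d/L$ failure modes. Each input takes part in a fraction $1/L$ of them, so it needs about $d/L^2$ bits of instructions. Only about $L$ inputs can be left free to select the mode, and they pass on $Lb$ bits to each other input. This requires $L^3b\gtrsim d$.

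## 3 A study of the usual copula families

### 3.1 About real-valued parameters

Theorem 1 covers any implementation in finite precision. To cover exact real parameters, we consider dictionaries for which the following holds with some $\Gamma\ge1$.

**Assumption A.** For $C\in\mathcal B$, both components of $T_C$ have total variation at most $\Gamma$ on every horizontal and vertical segment of $(0,1)^2$.

**Assumption B.** For every $\zeta\in(0,1/2]$ there is a dictionary $\mathcal B_\zeta$ with at most $\zeta^{-\Gamma}$ elements such that each $C\in\mathcal B$ has some $C'\in\mathcal B_\zeta$ with $\int|T_C-T_{C'}|_\infty\le\zeta$.

**Theorem 2.** *Under Assumptions A and B, there is $c_\Gamma>0$ such that*
$$
\rho_\alpha(\mathcal V(\mathcal B))\ \ge\ c_\Gamma\,\frac{d^{1/4}}{\log^{3/4}(d/\alpha)} .
$$
*The same bound holds for the weak closure of $\mathcal V(\mathcal B)$.* *(Proof in Appendix A.3.)*

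Both assumptions hold as soon as $T_{C_\theta}(z,v)$ is definable, jointly in $(\theta,z,v)$, in an o-minimal expansion of the real field. The number of monotone pieces on a segment is then uniformly bounded [9, Ch. 3], which gives A. The subgraphs of each component form a Vapnik–Chervonenkis class [9, Ch. 5]. Bounded classes of this kind have polynomial $L^1$ covering numbers [22, Theorem 2.6.7], which gives B.

The Pfaffian closure of the real field is o-minimal [21]. It contains the exponential, the normal distribution function and each Student distribution function, and definability is preserved by inversion and partial differentiation. Theorem 2 therefore applies to vines that freely mix Gaussian, Clayton, Gumbel, Frank and Joe copulas, Student copulas with finitely many degrees of freedom, and their rotations. Parameters may range over their whole domains. The weak closure includes the limits in which pair-copulas tend to the Fréchet–Hoeffding bounds.

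### 3.2 About the Gaussian copula

For the Nataf model there is a stronger bound, with an explicit system.

**Theorem 3.** *The class $\mathcal G$ of all Gaussian copulas, singular ones included, satisfies*
$$
\rho_\alpha(\mathcal G)\ \ge\ \frac{\sqrt d}{8\log^2(d/\alpha)} .
$$
*(Proof in Appendix A.4.)*

Up to logarithms, optimizing all $d(d-1)/2$ correlations thus guarantees no more than the single tree of Theorem 1(b) with $K=d-1$.

## 4 Construction of penalizing dependence structures

### 4.1 Shock pair-copulas

Let $I_i=(2^{-i-2},2^{-i-1}]$ for $i\ge1$. Consider a step function $g:(0,1)\to\{0,1,2,\dots\}$ with $\mathrm{Leb}\{g=i\}\le2^{-i-3}$ for all $i\ge1$, and put
$$
\mu_g(x)=\sum_{i\ge1}\mathrm{Leb}\{g=i\}\,\frac{\mathrm{Leb}(I_i\cap(0,x))}{\mathrm{Leb}(I_i)},\qquad H_g(x)=\frac{x-\mu_g(x)}{1-\mu_g(1)} .
$$
Since $\mu_g'\le1/2$, the function $H_g$ is a distribution function. Let $Z$ be uniform. If $g(Z)\ge1$, draw $X$ uniformly on $I_{g(Z)}$, and otherwise draw it from $H_g$. Then $X$ is uniform, and the law $C_g$ of $(Z,X)$ is a copula with a density. We call it a *shock copula*. For $g=0$ it is $\Pi$.

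For $\beta\in(0,1)$, let $C_g^\beta$ be the copula that draws $\beta(Z,X)$ with probability $\beta$, and a uniform point of $(\beta,1)^2$ otherwise. The upper bound in Theorem 1 uses only copulas of these two forms.

### 4.2 Going further with latent factors

Following Krupskii and Joe [12], a *$t$-factor copula* is the law of $(U_1,\dots,U_d)$ defined by
$$
Y_{t+1,j}=V_j,\qquad Y_{a,j}=h_{aj}^{-1}(Y_{a+1,j}\mid W_a)\quad(a=t,\dots,1),\qquad U_j=Y_{1,j}. \tag{1}
$$
Here the $W_a$ and $V_j$ are independent uniform variables, and $h_{aj}$ belongs to a linking copula. Let $\mathcal F_t(\mathcal B)$ be the class with linking copulas in $\mathcal B\cup\{\Pi\}$. A C-vine with roots $1,\dots,t$, truncated after $t$ trees, obeys the same recursion for $j>t$. The only difference is that its roots are inputs of the model.

**Theorem 4.** *(a) For $t\ge1$ and $b\ge50\log d$, with $c$ an absolute constant,*
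$$
\frac1{28}\sqrt{\frac d{tb}}\ \le\ \inf_{\log|\mathcal B|\le b}\rho_\alpha(\mathcal F_t(\mathcal B))\ \le\ c\,\max\Big\{1,\sqrt{\frac d{tb}}\Big\}.
$$

*(b) For $\varepsilon\in(0,1)$ and $t=\lceil6d/\varepsilon^3\rceil$, there is a dictionary with at most $2t^2$ elements such that $\rho_\alpha(\mathcal F_t(\mathcal B))\le(1+\varepsilon)/(1-\varepsilon)$.*

*(Proof in Appendices A.1, A.2 and A.5.)*

With dictionaries of polynomial size, $O(d^2)$ pair-copulas therefore lose $d^{1/3-o(1)}$ when arranged in a vine, and almost nothing when arranged around latent factors.

## 5 Applications

**The sparsity hypothesis.** Suppose that the families and the grid of [3] give $b=O(\log d)$. A search that keeps $O(d)$ pairs can then miss the worst case by a factor of order $\sqrt{d/\log d}$. Keeping all pairs leaves a factor of order $d^{1/3}/\log^{2/3}d$. A bounded safety factor requires $b\gtrsim d/\log d$. On the other hand, truncation is nearly harmless for the best dictionary, since about $(d/b)^{1/3}$ trees achieve the bound of Theorem 1(b).

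**The value of the quantile.** The loss also affects the quantile itself. Apply Proposition 1 below with $y=\alpha/(14\delta)$ and the values of $\delta$ used for Theorem 1(a). With uniform margins, the true minimum $\alpha$-quantile of the model (2) is at most $\alpha$, while every vine of the class has an $\alpha$-quantile above $y$. The ratio of the two minima is thus at least half the bound of Theorem 1(a).

**Linear limit states.** The model (2) is a series arrangement of parallel subsystems. Replace each of its maxima by the $\ell^r$ norm with $r=\log_2(d+1)$. The resulting model $\tilde\eta$ satisfies $\eta\le\tilde\eta\le2\eta$, and $\tilde\eta^{\,r}$ is a minimum of $d$ linear forms with nonnegative coefficients in the inputs $X_j=U_j^r$. Taking $y=2\alpha$ in Proposition 1 shows that Theorem 1(a) holds, up to a factor 2, for series systems of linear limit states.

## 6 Conclusion and discussion

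Optimizing over parametric vines does not certify a worst case in high dimension, even for monotone models and even if the optimization is exact. For dictionaries of polynomial size the best achievable safety factor is $d^{1/3+o(1)}$. Latent factors bring it arbitrarily close to one.

These results have limits. They describe the least favorable monotone model, and a particular model may behave much better. The constants are large, so the lower bounds give growth rates and say nothing in small dimension. The upper bounds use dictionaries designed for the purpose, and they show that a good copula exists without finding it from black-box evaluations.

Two gaps remain. One is the factor $(\log d)^{1/3}$ in Theorem 1. The other is the exact exponent for the usual families with real parameters, for which only lower bounds are proved here.

## Appendix A. Proofs

### A.1 A system that defeats all copulas with a simple margin

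**Lemma 1.** *Let $n\le d$ and $N_1,\dots,N_n\subset[n]$, each index belonging to at most $D$ of these sets. Then*
$$
\bigcup_{k\le n}\big\{u_k\le\alpha/n,\ \ u_j\le(D+1)\alpha/n\ \text{ for all }j\in N_k\big\}\in\mathcal A_\alpha .
$$

*Proof.* Take $n$ disjoint events of probability $\alpha/n$ each. For $j\le n$, rank them with event $j$ first, then the other events $k$ such that $j\in N_k$, then the rest. Let $U_j$ be uniform on $((r-1)\alpha/n,\,r\alpha/n]$ on the event of rank $r$, and uniform on $(\alpha,1)$ outside all the events. Then $U_j$ is uniform, and event $k$ places $U$ in the $k$-th set. ∎

**Proposition 1.** *Let $y>0$, $\delta\in(0,1)$ and $s\le d$ with $\delta s\ge24\log d$. Let $\mathcal L$ be a list of at most $\exp(\delta^2sd/8)$ pairs $(J,\nu)$, where $J\subset[d]$ has $s$ elements and $\nu$ is a copula on the coordinates $J$. There are sets $N_1,\dots,N_d\subset[d]$ such that the model*
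$$
\eta(u)=\min_{k\le d}\ \max\Big\{d\,u_k,\ \max_{j\in N_k}\frac{u_j}{3\delta}\Big\} \tag{2}
$$
*has the following properties.*

*(i) $\{\eta\le\alpha\}\in\mathcal A_\alpha$.*

*(ii) Let $C$ be a copula and $(J,\nu)\in\mathcal L$. If the laws of the random set $R=\{j\in J:U_j\le3\delta y\}$ under $C$ and under $\nu$ are within total variation distance $\varepsilon$, then $C(\eta\le y)\le7\delta y+\varepsilon$.*

*Proof.* Put each $j$ in each $N_k$ independently with probability $\delta$. By Chernoff's bound, some index belongs to more than $2\delta d$ sets with probability at most $de^{-\delta d/3}\le d^{-7}$. Otherwise Lemma 1 gives (i), because $2\delta d+1\le3\delta d$.

Let $p=3\delta y$. We may assume $p<1$, since (ii) is trivial otherwise. Fix $(J,\nu)\in\mathcal L$ and define
$$
\mathcal E_k=\{S\subset J:\ N_k\cap J\subset S,\ |S|\le s/2\},\qquad Z_k=\min\Big\{1,\ \frac dy\,\nu(R\in\mathcal E_k)\Big\}.
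$$
The variable $Z_k$ depends only on $N_k$, so $Z_1,\dots,Z_d$ are independent. We have
$$
Z_k\le\mathbf 1\{N_k\cap J=\emptyset\}+\frac dy\,\nu(R\in\mathcal E_k,\ R\ne\emptyset).
$$
A fixed set $S$ belongs to $\mathcal E_k$ with probability at most $(1-\delta)^{s/2}$, and $\nu(R\neq\emptyset)\le sp$. Hence
$$
\mathbb EZ_k\le e^{-\delta s}+3\delta sd\,e^{-\delta s/2}\le4d^2e^{-\delta s/2}.
$$
With $\lambda=\delta s/4\ge6\log d$, and since $0\le Z_k\le1$, we get $\mathbb Ee^{\lambda Z_k}\le1+e^\lambda\mathbb EZ_k\le1+4d^{-4}$. Therefore
$$
\mathbb P\Big(\sum_kZ_k\ge\delta d\Big)\le(1+4d^{-4})^de^{-\lambda\delta d}\le2e^{-\delta^2sd/4}.
$$
As $\delta^2sd\ge(24\log d)^2$, we have $2e^{-\delta^2sd/8}+d^{-7}<1$. A union bound over $\mathcal L$ thus gives sets $N_k$ for which (i) holds and $\sum_kZ_k<\delta d$ for every pair in $\mathcal L$.

If $\eta(U)\le y$, there is $k$ with $U_k\le y/d$ and $N_k\cap J\subset R$. So one of three events occurs:

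- $|R|>s/2$. This has $C$-probability at most $2p$, because $\mathbb E|R|=sp$.
- $U_k\le y/d$ for some $k$ with $Z_k=1$. This has probability at most $(y/d)\sum_{k:Z_k=1}Z_k$.
- $R\in\mathcal E_k$ for some $k$ with $Z_k<1$. This has probability at most $\varepsilon+(y/d)\sum_{k:Z_k<1}Z_k$.

The total is at most $6\delta y+\delta y+\varepsilon$. ∎

*Proof of Theorem 1(a) and of the lower bound in Theorem 4(a).* We apply Proposition 1 with $y=\alpha$ and $\varepsilon=0$, which gives $\rho_\alpha\ge1/(7\delta)$. In each case we may assume $\delta<1$, since $\rho_\alpha\ge1$.

First take $s=d$ and $\delta=\sqrt{80Kb}/d$. By Lemma 3 in Appendix B, $\mathcal V_K(\mathcal B)$ has at most $e^{10Kb}=e^{\delta^2d^2/8}$ elements. Moreover $\delta d\ge\sqrt{4000(d-1)\log d}\ge24\log d$. This gives the first bound of Theorem 1(a).

Next take $\delta=10(b\log d/d)^{1/3}$ and $s=\lceil24\log d/\delta\rceil$. Then
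$$
s\le\frac{25\log d}\delta=\frac{\delta^2d}{40b}\le d .
$$
Let $\mathcal L$ consist of all $(J,\nu)$ such that $|J|=s$ and $\nu$ is a simplified vine on $J$ with pair-copulas in $\mathcal B\cup\{\Pi\}$. By Lemma 3,
$$
|\mathcal L|\le d^se^{5s(s-1)b}\le e^{5s^2b}\le e^{\delta^2sd/8}.
$$
By property (V1) of Appendix B, every vine of the class has a margin in $\mathcal L$. This gives the second bound.

Finally, $\mathcal F_t(\mathcal B)$ has at most $(e^b+1)^{td}\le e^{2tdb}$ elements. Take $s=d$ and $\delta=4\sqrt{tb/d}$, for which $\delta^2d^2/8=2tdb$ and $\delta d\ge24\log d$. ∎

### A.2 The upper bounds

The next lemma is the usual rescaling of a lower set (compare [6, Proposition 7]).

**Lemma 2.** *For $A\in\mathcal A_\alpha$ there is a copula $Q$ such that $\alpha x\in A$ for $Q$-almost every $x$.*

*Proof.* Choose $C$ with $C(A)\ge\alpha$, and let $V\sim C(\cdot\mid A)$. The distribution function $\tilde F_j$ of $V_j$ is continuous and satisfies $\tilde F_j(v)\le v/\alpha$. The variables $x_j=\tilde F_j(V_j)$ are uniform, and $\alpha x\le V\in A$. ∎

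**Proposition 2.** *Let $t\ge1$ and $\kappa\ge\log d$ be integers, and let $L\ge1$ be a power of two with $t\kappa L^2\ge d$. There is a dictionary with $\log|\mathcal B|\le25\kappa$ such that $\rho_\alpha(\mathcal F_t(\mathcal B))\le2^{11}L$. If moreover $8t\le L$ and $t<d$, the same bound holds for the C-vines over $\mathcal B$ with roots $1,\dots,t$, truncated after $t$ trees.*

*Proof.* **Step 1: the dictionary.** Put
$$
\beta=\alpha/L,\qquad \gamma=2^{-10},\qquad m=\kappa L,\qquad n=tm,\qquad w=\gamma/n .
$$
For $k\le m$, *slot* $k$ is the interval $((k-1)w,kw]$. For $i\ge1$, group the slots into consecutive blocks of $q_i=\max\{1,L2^{-i}\}$ slots, called *cells of level $i$*. There are at most $\kappa2^i$ cells of level $i$.

A *pattern* is a set of cells, each labelled by its level, such that the levels sum to at most $16\kappa$ and, for each $i$, the cells of level $i$ have total length at most $2^{-i-3}$. Given a pattern, let $g(z)$ be the largest level of one of its cells containing $z$, or $0$ if there is none. Giving a cell of level $i$ the weight $4^{-i}$ shows that the number of patterns is at most
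$$
4^{16\kappa}\prod_{i\ge1}(1+4^{-i})^{\kappa2^i}\le4^{16\kappa}e^\kappa .
$$
Let $\mathcal B$ consist of the corresponding copulas $C_g$ and $C_g^\beta$ and their transposes. Then $\log|\mathcal B|\le25\kappa$.

**Step 2: selection of scenarios.** Fix $A\in\mathcal A_\alpha$, and draw $n$ independent *scenarios* $x^{ak}$, for $a\le t$ and $k\le m$, from the copula $Q$ of Lemma 2. Let $\ell_j^{ak}$ be the least integer $i\ge0$ with $2^{-i}\le Lx_j^{ak}$. It equals $i\ge1$ with probability $2^{-i}/L$. Put
$$
\theta_i=\frac{2^{-i-3}}{q_iw}=128\min\{n2^{-i},\,t\kappa\}.
$$
Discard scenario $(a,k)$ if one of the following holds for the full sample:

- (D1) in the vine case, $\ell_j^{ak}\ge1$ for some $j\le t$;
- (D2) $\sum_{k'\le m}\ell_j^{ak'}>16\kappa$ for some $j$;
- (D3) for some $j$, the level $i=\ell_j^{ak}$ is positive and more than $\theta_i$ scenarios have level $i$ at coordinate $j$.

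Event (D1) has probability at most $t/L\le1/8$. For (D2), we have $\mathbb Ee^{\ell_j^{ak}/2}\le1+4/L$, so its probability is at most $de^{4\kappa}e^{-8\kappa}\le d^{-3}\le1/8$.

For (D3), the number $B$ of other scenarios with level $i$ at $j$ is binomial, independent of $x^{ak}$, with mean at most $n2^{-i}/L\le\theta_i/128$. Thus $\mathbb P(1+B>\theta_i)\le e^{1-\theta_i}\mathbb Ee^B\le e^{1-\theta_i/2}$, and (D3) has probability at most
$$
\sum_{i\ge1}\frac{d\,2^{-i}}L\,e^{1-\theta_i/2}.
$$
The terms with $\theta_i=128t\kappa$ contribute at most $de^{1-64\kappa}\le e\,d^{-63}$. In the other terms $\theta_i=128n2^{-i}$. Since $d/L\le n$, they contribute at most
$$
\frac e{128}\sum_i\theta_ie^{-\theta_i/2}\le\frac e{128}\sum_i2\int_{\theta_i/2}^{\theta_i}e^{-x/2}\,dx\le\frac{4e}{128}.
$$
So (D3) also has probability at most $1/8$. We may therefore fix a sample in which at least $5n/8$ scenarios are kept and all satisfy $\alpha x^{ak}\in A$.

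**Step 3: the copula.** For each $a$ and $j$, collect, over the kept scenarios $(a,k)$ with $\ell_j^{ak}\ge1$, the cell of level $\ell_j^{ak}$ that contains slot $k$. By (D2), the levels of these cells sum to at most $16\kappa$. By (D3), for fixed $j$ and $i$, the cells of level $i$ have total length at most $\theta_iq_iw=2^{-i-3}$, even after summing over $a$. We thus obtain patterns, with step functions $g_{aj}$, and the functions $\mu_{aj}=\mu_{g_{aj}}$ satisfy
$$
\sum_{a\le t}\mu_{aj}(z)\le z/2\qquad(0<z<1). \tag{3}
$$

In (1), link input $j$ to the first factor by $C_{g_{1j}}^\beta$, and to factor $a\ge2$ by $C_{g_{aj}}$. In the vine case, use these links for $j>t$, link the roots $2,\dots,t$ to root $1$ by $C_0^\beta$, and use $\Pi$ on all other edges.

Condition on the event, of probability $\beta$, that the first factor is at most $\beta$. On it, all inputs are at most $\beta$, including the roots. Divide the first factor by $\beta$ and call the result $W_1$. Then $W_1,\dots,W_t$ are independent and uniform, and for each input that is not a root, $U_j=\beta Y_{1,j}$, where $Y_{1,j}$ follows (1) with the links $C_{g_{aj}}$.

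**Step 4: each kept scenario causes failure.** For a kept $(a,k)$, consider the event that $W_a$ lies in slot $k$ and $W_{a'}>mw$ for all $a'<a$. These events are disjoint, and each has conditional probability at least $w(1-\gamma)$. We claim that $U\le\alpha x^{ak}$ on this event.

If $\ell_j^{ak}=0$, then $U_j\le\beta\le\alpha x_j^{ak}$. By (D1) this covers the roots. Otherwise put $z=2^{-\ell_j^{ak}}$. Since $g_{aj}(W_a)\ge\ell_j^{ak}$, we have $Y_{a,j}\le z/2$. For $a'<a$ we have $g_{a'j}(W_{a'})=0$, so $Y_{a',j}=H_{g_{a'j}}^{-1}(Y_{a'+1,j})$.

Because $H_g(x)\ge x-\mu_g(x)$ and $\mu_g$ is nondecreasing,
$$
H_g^{-1}(v)\le v+\mu_g(z)\qquad\text{whenever }v+\mu_g(z)\le z .
$$
Downward induction on $a'$, together with (3), gives $Y_{1,j}\le z/2+\sum_{a'<a}\mu_{a'j}(z)\le z$. Hence $U_j\le\beta z\le\alpha x_j^{ak}$, as claimed.

The probability of $A$ is therefore at least $\beta\cdot\frac58n\cdot w(1-\gamma)\ge2^{-11}\alpha/L$. ∎

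*Proof of Theorem 1(b) and of the upper bound in Theorem 4(a).* Take $\kappa=\lfloor b/25\rfloor$, so that $\kappa\ge b/50\ge\log d$. For factor copulas, let $L$ be the least power of two that is at least $\max\{1,\sqrt{d/(t\kappa)}\}$.

For vines, take
$$
t=\min\big\{\lfloor K/(d-1)\rfloor,\ \lceil(d/\kappa)^{1/3}\rceil\big\},
$$
and let $L$ be the least power of two that is at least $\max\{8t,\sqrt{d/(t\kappa)}\}$. The first $t$ trees have at most $K$ edges. We have $t\le1+(d/\kappa)^{1/3}$, and either $t\ge K/(2d)$ or $t\ge(d/\kappa)^{1/3}$. Hence $L$ is at most a constant times $\max\{1,d/\sqrt{Kb},(d/b)^{1/3}\}$. Proposition 2 concludes in both cases. ∎

### A.3 Proof of Theorem 2

Put $M=\log(d/\alpha)$ and $\delta=c_1M^{3/4}d^{-1/4}$, where $c_1\ge25$ will depend only on $\Gamma$. We may assume $\delta<1$, so that $M\le d$ and $\delta d\ge25M$. Then $s=\lceil24\log d/\delta\rceil$ satisfies $s\le25M/\delta\le d$.

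Let $\varepsilon=\delta\alpha\ge\alpha/d$, and let $\Lambda$ and $\zeta$ be as in Lemma 4 of Appendix B. The dictionary $\mathcal B_\zeta$ of Assumption B satisfies
$$
\log|\mathcal B_\zeta|\le\Gamma(2s+1)\log\Lambda\le c_2sM=:b,
$$
where $c_2\ge1$ depends only on $\Gamma$. Let $\mathcal L$ list the vines over $\mathcal B_\zeta$ on all sets of $s$ variables. As in A.1, $|\mathcal L|\le e^{5s^2b}$. This is at most $e^{\delta^2sd/8}$ if $40c_2s^2M\le\delta^2d$, which holds once $c_1^4\ge25000\,c_2$.

By (V1) and Lemma 4, every $C\in\mathcal V(\mathcal B)$ satisfies the hypothesis of Proposition 1(ii) for some member of $\mathcal L$. With $y=\alpha$ we obtain $C(\eta\le\alpha)\le8\delta\alpha$, so $\rho_\alpha\ge1/(8\delta)$.

The set $\{\eta\le\alpha\}$ is a finite union of boxes, so its boundary is null for every copula. The inequality therefore passes to weak limits. ∎

### A.4 Proof of Theorem 3

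The bound is below one for $d<8$, so assume $d\ge8$. Then $M=\log(d/\alpha)>2$. Choose a prime $q\in(\sqrt d/2,\sqrt d]$ and put $n=q^2$ and $p=2\alpha/q$. Identify $[n]$ with the plane $\mathbb F_q^2$, and let $N_1,\dots,N_n$ be its non-vertical lines. Each point lies on $q$ of them, so Lemma 1 gives
$$
A=\bigcup_{k\le n}\{u_k\le\alpha/n,\ u_j\le p\text{ for all }j\in N_k\}\in\mathcal A_\alpha .
$$

Let $B_{kj}=\mathbf 1\{j\in N_k\}-1/q$. Distinct lines meet once, unless they are parallel. So $BB^\top$ equals $qI$ minus a block-diagonal matrix with all-ones blocks, and $\|B\|\le\sqrt q$.

Let $\bar\Phi$ be the standard normal survival function. For a standard normal $Z$ and an event $E$ of probability $x>0$,
$$
\mathbb E[Z\mid E]\le\sqrt{2\log(1/x)},\qquad \mathbb E[Z\mid E]\le\bar\Phi^{-1}(x/e). \tag{4}
$$
The first bound is Jensen's inequality for $e^{\lambda Z}$. The second is Jensen's inequality for the concave function $\log\bar\Phi$, together with $\mathbb E[\log\bar\Phi(Z)\mid E]\ge x^{-1}\int_0^x\log u\,du=\log(x/e)$.

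A Gaussian copula is the law of $U_j=\bar\Phi(\langle v_j,\xi\rangle)$, where $\xi$ is a standard normal vector and the $v_j$ are unit vectors. Let $\pi$ be its probability of $A$. We show that $\pi\le4M^2\alpha/q$, which proves the theorem. Since $e^2p\le4M^2\alpha/q$, we may assume $\pi\ge e^2p$.

Put $\tau=\bar\Phi^{-1}(p)$ and $\tau'=\bar\Phi^{-1}(ep)$. The normal hazard rate is increasing, and its integral over $[\tau',\tau]$ is $1$. Its value at $\tau$ is $\mathbb E[Z\mid Z>\tau]\le\sqrt{2M}$. Thus $\tau-\tau'\ge1/\sqrt{2M}$.

Partition $\{U\in A\}$ into events $E_k$ on which $U$ lies in the $k$-th box. Their probabilities satisfy $\pi_k\le\alpha/n$. Put $y_k=\mathbb E[\xi\mathbf 1_{E_k}]$. For $j\in N_k$ we have $\langle v_j,y_k\rangle\ge\tau\pi_k$, while (4) gives $\sum_k\langle v_j,y_k\rangle\le\tau'\pi$ for every $j$. Therefore
$$
\sum_{k,j}B_{kj}\langle v_j,y_k\rangle\ge q\pi(\tau-\tau')\ge\frac{q\pi}{\sqrt{2M}} .
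$$
By (4) again, and since $x\log(1/x)$ increases on $(0,1/4]$, we have $|y_k|^2\le2\pi_k^2\log(1/\pi_k)\le2\pi_k\alpha M/n$. The same sum is thus at most
$$
\|B\|\sqrt n\,\Big(\sum_k|y_k|^2\Big)^{1/2}\le\sqrt{2q\alpha M\pi}.
$$
Comparing the two bounds gives $\pi\le4M^2\alpha/q$. ∎

### A.5 Proof of Theorem 4(b)

Fix $A\in\mathcal A_\alpha$ and draw $x^1,\dots,x^t$ independently from the copula $Q$ of Lemma 2. Let $r_{kj}$ be the rank of $x_j^k$ among $x_j^1,\dots,x_j^t$. Given $x_j^k=x$, the variable $r_{kj}-1$ is binomial with parameters $t-1$ and $x$. Markov's inequality for $(1+\varepsilon)^{r_{kj}}$ gives
$$
\mathbb P\big(r_{kj}>(1+\varepsilon)tx\mid x_j^k=x\big)\le2e^{-tx\varepsilon^2/3}.
$$
Call $k$ *good* if $r_{kj}\le(1+\varepsilon)tx_j^k$ for all $j$. Integrating over $x$ and summing over $j$, the index $k$ fails to be good with probability at most $6d/(t\varepsilon^2)\le\varepsilon$. Fix a sample with at least $(1-\varepsilon)t$ good indices and with $\alpha x^k\in A$ for all $k$.

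Put $w=\alpha/((1+\varepsilon)t)$ and $p_k=w/(1-(k-1)w)$. For $0\le i\le t-k$, define a pair-copula as follows: $X$ is uniform on the window $(ip_k,(i+1)p_k]$ when $Z\le p_k$, and uniform on its complement when $Z>p_k$. With transposes, this gives at most $2t^2$ copulas. Link input $j$ to factor $k$ by the one with $i=\#\{k'>k:r_{k'j}<r_{kj}\}$.

Let $\Delta_{kj}=((r_{kj}-1)w,\,r_{kj}w]$. Let $\psi_{kj}$ be the increasing map of constant slope from $(0,1)$ onto the complement of $\bigcup_{k'<k}\Delta_{k'j}$. Up to null sets, $\psi_{kj}$ sends the window of the link $(k,j)$ onto $\Delta_{kj}$, and $\psi_{kj}\circ h_{kj}^{-1}(\cdot\mid z)=\psi_{k+1,j}$ for $z>p_k$.

Hence, if $k$ is the first index with $W_k\le p_k$, then $U_j=\psi_{kj}(Y_{k,j})\in\Delta_{kj}$ for all $j$. This event has probability $p_k\prod_{k'<k}(1-p_{k'})=w$. If $k$ is good, it implies $U\le\alpha x^k$. So $A$ has probability at least $(1-\varepsilon)tw=\alpha(1-\varepsilon)/(1+\varepsilon)$. ∎

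## Appendix B. Vine copulas as circuits

### B.1 The simulation scheme

We recall the standard simulation of a regular vine from its matrix [8]. After relabelling the variables, the edges can be indexed by the pairs $(j,r)$ with $1\le r<j\le d$. Edge $(j,r)$ lies in tree $r$ and joins $j$ to $i_{j,r}$ given $\{i_{j,1},\dots,i_{j,r-1}\}$, where $i_{j,1},\dots,i_{j,j-1}$ enumerates $[j-1]$. For each $s$, the edges with $j\le s$ form a regular vine on $[s]$.

Write $U_{j\mid D}$ for the conditional distribution function of $U_j$ given $U_D$, evaluated at $U$. The *sources* $U_{j\mid[j-1]}$ are independent and uniform. The gate of the edge joining $j$ to $i$ given $D$ computes
$$
(U_{i\mid D},\ U_{j\mid D\cup\{i\}})\ \longmapsto\ (U_{j\mid D},\ U_{i\mid D\cup\{j\}}).
$$
For edge $(j,r)$, the second input is a source or an output of gate $(j,r+1)$. The first input is a source, an output of gate $(i,r)$, or an output of a gate $(j',r-1)$ with $j'<j$. Three properties follow.

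- **(V1)** For each $s$, there are $s$ variables whose margin is a simplified regular vine made of pair-copulas of the original one.
- **(V2)** The two inputs of each gate are independent and uniform, because $U_{j\mid D\cup\{i\}}$ is independent of $U_{D\cup\{i\}}$.
- **(V3)** Give gate $(j,r)$ the rank $2j-r$. Every input is a source or an output of a gate of smaller rank. In dimension $s$, all ranks lie between $1$ and $2s$.

### B.2 Counting and stability

**Lemma 3.** *Let $2\le s\le d$, $s-1\le K\le s(s-1)/2$ and $b\ge\max\{\log d,\log|\mathcal B|\}$. On $s$ given variables, at most $e^{10Kb}$ copulas are simplified vines with at most $K$ pair-copulas different from $\Pi$, all in $\mathcal B$.*

*Proof.* The gate of $\Pi$ only exchanges its inputs, so it can be removed by rewiring. After adding unused gates, we obtain a circuit with $s$ independent uniform sources and exactly $K$ gates. Its law is determined by the copula of each gate and by the origin of the $2K$ gate inputs and of the $s$ final outputs. Each origin is one of $s+2K\le d^2$ wires, and $s\le2K$. The number of circuits is thus at most $(e^b+1)^Kd^{8K}\le e^{10Kb}$. ∎

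**Lemma 4.** *Let $\varepsilon\in(0,1)$, $\Lambda=33(\Gamma+1)s^2/\varepsilon$ and $\zeta=\Lambda^{-2s-1}$. Consider two simplified vines on $s$ variables with the same structure. Suppose that the gates of the first satisfy Assumption A, and that corresponding gates satisfy $\int|T-T'|_\infty\le\zeta$. Then, for every $p$, the laws of $\{j:U_j\le p\}$ under the two vines are within total variation distance $\varepsilon$.*

*Proof.* Let $f$ be a component of a gate $T$ of the first vine, extended periodically to $\mathbb R^2$. Its variation over one period of a horizontal or vertical line is at most $\Gamma+1$, so
$$
\int_{(0,1)^2}|f(z+v)-f(z)|\,dz\le(\Gamma+1)(|v_1|+|v_2|).
$$
For $\sigma\ge\zeta$, let $\omega(z)$ be the mean of $|f(z+v)-f(z)|$ over $v\in[-2\sigma,2\sigma]^2$. Then $\int\omega\le2(\Gamma+1)\sigma$.

If $|z-z'|_\infty\le\sigma$, the square $z+[-\sigma,\sigma]^2$ is contained in both averaging squares and has a quarter of their area. Averaging the triangle inequality over it gives $|f(z)-f(z')|\le4\omega(z)+4\omega(z')$. Consequently, for any two uniform points $Z,Z'$ of the unit square, however dependent,
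$$
\mathbb E\big[\,|T(Z)-T'(Z')|_\infty\,;\ |Z-Z'|_\infty\le\sigma\,\big]\le32(\Gamma+1)\sigma+\zeta\le33(\Gamma+1)\sigma .
$$
By Markov's inequality, the probability that the inputs are within $\sigma$ while the outputs are more than $\Lambda\sigma$ apart is at most $\varepsilon/s^2$.

Run both circuits on the same sources. By (V2), this estimate applies to each gate, and we use it with $\sigma=\Lambda^{k-1}\zeta$ for a gate of rank $k$. There are fewer than $s^2/2$ gates. By induction on the rank, using (V3), outside an event of probability $\varepsilon/2$ we have $|U_j-U_j'|\le\Lambda^{2s}\zeta=1/\Lambda$ for all $j$.

The two random sets can then differ only if $|U_j-p|\le1/\Lambda$ for some $j$. This has probability at most $2s/\Lambda\le\varepsilon/2$. ∎
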